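# Sharp Depth Thresholds for Lookahead Strategy Iteration in Deterministic Discounted Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-$d$ lookahead searches for the best sequence of at most $d$ improving switches. This paper determines how deep the search must be in deterministic two-player discounted games where the maximizer has $n$ binary choices. If only the first switch of each sequence is executed, an optimal strategy comes within the search depth after at most $4^{n-d}$ switches. For all $1\le d\le n-28$, there are games with $O(n)$ states on which this takes at least $2^{\lfloor (n-d)/28\rfloor}$ switches under every tie-breaking rule. The case $d=2$ answers a question of Qiao and Yao. If the whole sequence is executed, the threshold moves to $n/2$. Depth $\lfloor n/2\rfloor$ always suffices for $2n+1$ iterations, whereas depth $\lfloor\mu n\rfloor$ can require $2^{n^{\Omega(1)}}$ iterations for every fixed $0<\mu<1/2$.

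## 1 Introduction

Strategy iteration always has a short route to the optimum. If the maximizing player (Max) has $n$ binary choices, then at most $n$ improving switches lead from any strategy to an optimal one. Long runs therefore come from poorly chosen switches, and a natural remedy is to search several switches ahead. Qiao and Yao [13] show that a search of fixed depth $d$ can still take exponentially many switches. Their bound, $(d+1)2^{\Theta(n/(d+1))}$, becomes polynomial at $d=n/\log n$. For $d>1$ it also relies on a particular tie-breaking rule, and they ask whether depth two remains exponential without it. How deep must the search be before it helps?

The answer depends on how much of each search is acted upon. The rule of [13], called *stepwise lookahead* here, executes one switch and searches again. Most of its depth can be absorbed by a long, profitable chain of switches that belongs to every plan but is never started. Each plan reaches the chain through an entrance that opens only after the next move of a counter. Once that move is made, a different entrance is better.

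*Committed lookahead* executes the whole plan and cannot postpone anything. Its even-numbered iterates form an error-correcting code of distance greater than $d$, so it is fast once $d\ge n/2$. A second construction shows that this elementary bound gives the true threshold for games.

### 1.1 Main contributions

**Matching bounds for stepwise lookahead.** The worst-case number of switches before an optimal strategy comes within the search depth is $2^{\Theta(n-d)}$ (Theorem 3.1). The lower bound holds for every tie-breaking rule, including rules that know the optimum. It is exponential from depth one up to depth $(1-\varepsilon)n$, and the worst case is polynomial exactly when $n-d=O(\log n)$.

**A threshold at one half for committed lookahead.** Depth at least $\lfloor n/2\rfloor$ gives linearly many iterations, and every smaller constant fraction of $n$ admits a stretched-exponential lower bound (Theorem 3.2). For $n/2\le d\le(1-\varepsilon)n$, searching again after each switch is thus exponentially worse than following each plan to its end.

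All bounds count iterations and treat the search itself as free.

### 1.2 Related work

The closest result is Theorem 5.1 of Qiao and Yao [13], described above. Section 4 borrows their replicas and return gates. Its counter is a variant of the layered counter that they adapt from Disser, Loho, Maat, and Mosis [4]. Unlike the games of [13], those constructed here allow a minimizing state several actions inside its strongly connected component.

Exponential lower bounds are also known for Dantzig's rule in deterministic discounted games [11, 13], for Howard's rule in deterministic Markov decision processes [15], and for Largest Increase in stochastic ones [5]. Friedmann [6] treats globally optimizing strategy improvement, which searches the currently nonworsening actions and not a Hamming ball. Long ascents with larger neighborhoods go back to Horn, Goldberg, and Deb [8], and long steepest ascents occur in valued constraint problems [3]. Those landscapes need not have short improving paths, so the constructions do not carry over directly to games.

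The upper bounds use classical tools. The stepwise bound applies Füredi's threshold version [7] of Lovász's exterior-algebra argument [10], which Alon, Jin, and Sudakov [2, Proposition 1.4] also apply to Hamming balls. The committed bound is Plotkin's [12]. The matching construction combines expander codes [14], distance amplification by tuples in the spirit of [1], and the game view of local consistency [9].

## 2 Game model and lookahead rules

### 2.1 Game model and basic notation

A game has $N$ states, each owned by Max or by the minimizing player (Min). Every action has a single successor and a rational reward, and rewards are discounted by a common $\gamma\in(0,1)$. All games are *binary*: $n$ of Max's states, the *decision states*, have two actions, and his other states have one. Min's states are unrestricted.

For a stationary Max strategy $\sigma$, let $W^\sigma$ be the value vector under Min's best response, and let $F(\sigma)=\sum_xW^\sigma(x)$ be its *score*. The *advantage* of a Max action $x\to y$ is its reward plus $\gamma W^\sigma(y)-W^\sigma(x)$. A switch is *improving* if its advantage is positive. Write $d_H$ for the Hamming distance between strategies.

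**Lemma 2.1** ([13, Lemmas 2.2 and C.1]). *An improving switch raises some coordinate of $W^\sigma$ and lowers none. A strategy without improving switches is optimal. The largest score reachable from $\Sigma$ by at most $d$ improving switches is $\max\{F(\Theta):d_H(\Sigma,\Theta)\le d\}$.*

### 2.2 Lookahead rules and complexity measures

A *plan* at $\Sigma$ is a sequence of at most $d$ improving switches whose endpoint has the largest possible score. This endpoint is its *target*. If a target $\Theta$ is not optimal, then

$$d_H(\Sigma,\Theta)=d, \tag{1}$$

since otherwise one more improving switch would remain within distance $d$. The plan then switches $d$ distinct states.

*Stepwise lookahead* executes the first switch of a plan. Its count $T$ is the number of switches executed before a target is optimal, at which point the game is solved. Lower bounds on $T$ also bound the total switch count used in [13]. *Committed lookahead* moves to a target, and its count is the number of such moves until the strategy is optimal. A *run* may choose among plans in any way.

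### 2.3 Limit values

In the constructions, an action has a *weight* $c$ and a *rate* $K$, and its reward is $c+(1-\gamma)K$. Unspecified weights are zero. The *sink* has a single loop of weight and rate zero. A stationary play is a *lasso*, that is, a stem followed by a cycle.

**Lemma 2.2 (Limit values).** *Suppose weights and rates are rational and, against every Max strategy, Min can reach a cycle of total weight zero from every state. Then $w^\sigma=\lim_{\gamma\to1}W^\sigma$ exists in $[-\infty,\infty)^N$, and the following hold.*

*(a) The value $w^\sigma(x)$ is the least limit payoff of a lasso available to Min from $x$. That payoff is $+\infty$ or $-\infty$ if the cycle has positive or negative weight. If all cycle actions have weight zero, it is the stem weight plus the mean rate on the cycle.*

*(b) If $w^\sigma$ is finite, it satisfies the undiscounted Bellman equations of $\sigma$ with the weights as rewards.*

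*(c) Some rational $\gamma$ of polynomial bit length preserves all strict inequalities between limit values and between limit scores $\bar F(\sigma)=\sum_xw^\sigma(x)$. It also preserves the signs of all nonzero finite limit advantages.*

Appendix A gives the proof. Every construction uses the discount from (c), so every target maximizes $\bar F$ over the Hamming ball of radius $d$. In Sections 4 and 5, values mean limit values.

A game can be *padded* with decision states that have two actions to the sink and start on the better one. Padding changes no plan.

## 3 Depth thresholds for the two rules

**Theorem 3.1 (Stepwise lookahead).**

*(a) In every binary game and for $1\le d\le n$, every run has $T\le\binom{2(n-d)}{n-d}\le4^{n-d}$.*

*(b) For all $d\ge1$ and $n\ge d+28$, there is a binary game with $n$ decision states and an initial strategy from which every run has*

$$T\ge2^{\lfloor(n-d)/28\rfloor}.$$

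*The game has $O(n)$ states, at most five actions per state, and an encoding of length polynomial in $n$.*

**Theorem 3.2 (Committed lookahead).**

*(a) In every binary game, every run of depth $d\ge\max\{1,\lfloor n/2\rfloor\}$ has at most $2n+1$ iterations.*

*(b) For every $\mu\in(0,1/2)$ there is $c>0$ with the following property. For infinitely many $n$, some binary game with $n$ decision states has an initial strategy from which every run of depth $\lfloor\mu n\rfloor$ has at least $2^{n^c}$ iterations. The game has $O(n)$ states and an encoding of length polynomial in $n$.*

Sections 4 and 5 prove the lower bounds, and Section 6 proves the upper bounds.

## 4 The lower bound for stepwise lookahead

All rates in this section are zero, and $\eta=N^{-4}$.

### 4.1 The preorder counter

Fix $k\ge1$. The counter has two *nodes* $(j,0)$ and $(j,1)$ at each level $0\le j\le k$. The roots have values $U(0,b)=bk2^k$. Every other node $v=(j,b)$ has two *options*, one for each node $p$ of level $j-1$, called the option's *parent*. The option $o$ with parent $p$ has value $Q(o)=r(v)+U(p)$, where

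$$r(v)=1+bk2^{k-j}.$$

The value $U(v)$ is that of the selected option. Put $\Delta_v=k2^{k-j+1}$ and $R=k2^{k+1}$. All option values lie in $[0,R]$. Initially, level 1 selects $(0,0)$ and each level $j\ge2$ selects $(j-1,1)$.

A binary string $x=x_0\cdots x_j$ belongs to the node $(j,x_j)$ and has *time*

$$\tau(x)=j+k\sum_{i=0}^jx_i2^{k-i}.$$

The counter visits the $2^{k+1}-2$ strings with $x_0=1$ and $1\le j\le k$ in lexicographic order, prefixes first. The visit to $x$ makes $(j,x_j)$ select $(j-1,x_{j-1})$. Finally, put $\ell(v)=(k,1)$ for all $v$, except that $\ell(k,1)=(k,0)$.

**Lemma 4.1 (One visit).** *Consider a visit of time $t$ at a node $u$ of level $j$, with new option $a$. Let $U^-$ and $U^+$ be the values before and after it.*

*(i) All values $U^-$ are at most $t-1$. No node selects $u$. The visit raises $U(u)$ from $t-\Delta_u$ to $t$ and changes no other value. The two values at any level differ by at least one, and the visit reverses their order at level $j$.*

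*(ii) The unused option at a node $v$ has value $U^-(v)\pm\Delta_v$. Call $v$ pending if the sign is plus. Every pending node has $U^-(v)\le t-\Delta_v/2$. A pending node $v\ne u$ has $U^-(v)+\Delta_v>t$, and either its level is below $j$, or $u=(j,0)$ and $v=(j,1)$.*

*(iii) Both nodes of level $k$ have $U^-\le t-j$, and $U^-(\ell(u))=t-j$.*

Appendix B proves the lemma. Its notation is used throughout this section, and the options selected before the visit are called *old*.

### 4.2 Replicas and return gates

To turn the counter into a game, give each root one action to the sink, with its value as weight. Every other node $v=(j,b)$ becomes a Min state. It has an action of weight $R$ to the sink and actions to $q$ Max *replicas* $v^1,\dots,v^q$.

A replica selects an option $o$ by moving to a Min gate $g_o$. From the gate, Min either proceeds to the parent of $o$ with weight $r(v)$ or returns to $v$ with weight

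$$\kappa_v=(2j+2-b)\eta.$$

Every cycle other than the sink loop has positive weight. If the replicas select $o_1,\dots,o_q$, the values are therefore

$$U(v)=\min_iQ(o_i),\qquad w(g_o)=\min\{Q(o),\,U(v)+\kappa_v\}. \tag{2}$$

Here $3\eta\le\kappa_v<1$. By Lemma 4.1(ii), $\kappa_u>\kappa_v$ for every pending $v\ne u$.

### 4.3 Small depth

Take $q=d+1$. At each level $j\ge1$, add $2d$ Max *followers*, each choosing between $(j,0)$ and $(j,1)$. A follower is *wrong* if it selects the smaller value, and initially none is wrong. The followers keep a plan from extending past the end of one visit into the next.

**Proposition 4.2.** *This game has $(4d+2)k$ decision states, and every stepwise run of depth $d$ has $T\ge(d+1)(2^{k+1}-3)$.*

*Proof.* Say that $\Sigma$ *belongs to* a visit if three conditions hold:

- All replicas of nodes other than $u$ use the old options.
- Some replica of $u$ uses the old option.
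- If a replica of $u$ uses $a$, then fewer than $d$ followers are wrong.

The initial strategy belongs to the first visit. Suppose $\Sigma$ belongs to a visit other than the last, and let $\Theta$ be a target.

A plan cannot switch all $d+1$ replicas of a node, and $w^\Theta\ge w^\Sigma$. By (2), the node values under $\Theta$ are $U^+$ if all replicas of $u$ use $a$, and $U^-$ otherwise. In particular, $\Theta$ is not optimal. It switches no replica of $u$ away from $a$, since undoing such a switch raises the score.

Suppose the values are $U^-$. Undoing a replica switch at $v\ne u$ loses at most $\kappa_v$, and loses nothing unless $v$ is pending. Switching another replica of $u$ to $a$ gains at least $\kappa_u$. This exchange shows that $\Theta$ switches no replica outside $u$. Correcting a follower gains at least $1>\kappa_u$. So if $\Theta$ switches a replica of $u$, it also corrects every wrong follower, and there are fewer than $d$ of them.

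Suppose the values are $U^+$. Then some replica of $u$ used $a$ in $\Sigma$, so more than $d$ followers of level $j$ were right. One of these is unswitched, and it is wrong in $\Theta$. Any replica switch outside $u$ could be profitably exchanged for its correction, so again there is none.

By (1), the executed switch either corrects a follower or moves a replica of $u$ to $a$. In the latter case fewer than $d$ followers are wrong. The new strategy thus belongs to the same visit or to the next. Each visit takes at least $d+1$ switches. ∎

### 4.4 A plan that is never completed

Now let $d\ge4$, $q=2$, and $G=10R$. For every triple $\chi=(v,l,o)$ consisting of a nonroot node, a replica index, and an option at $v$, add the five states below. Put $\rho_\chi=\Delta_v$ if $l=1$ and $\rho_\chi=1/2$ if $l=2$. The replica $v^l$ now selects $o$ by moving to $h_\chi$.

| State | Owner | Actions (successor, weight) |
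|---|---|---|
| $h_\chi$ | Max | off: $(g_o,0)$; on: $(h'_\chi,-\eta)$ |
| $h'_\chi$ | Max | off: $(g_o,0)$; on: $(e_\chi,0)$ |
| $e_\chi$ | Min | $(v^l,2\eta)$, $(h_\chi,2\eta)$, $(g_o,G)$ |
| $z_\chi$ | Min | $(h_\chi,\rho_\chi-G)$; if $l=1$, also $(\text{parent of }o,\ r(v))$ and $(\ell(v),\ \text{level of }v)$ |
| $s_\chi$ | Max | off: $(\text{next selector},0)$; on: $(z_\chi,G/2)$ |

The *selectors* $s_\chi$ are arranged in a cycle, and $y_0$ denotes one of them. Add a *tail* of Max states $y_1,\dots,y_{d-4}$. The state $y_i$ moves to the sink when off, and to $y_{i-1}$ with weight $-\eta$ when on. Let $N_1$ be the number of states so far. Finally, add $8N_1$ *amplifiers*, each with a single action to $y_{d-4}$.

There are $28k+d-4$ decision states. Every cycle has positive weight, except for the sink loop and the cycle of selectors. Under every strategy, gates have values in $[0,R+1]$ and all states have values in $[-G,2G]$.

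For a visit and $i\in\{1,2\}$, let $\Sigma$ be the following strategy. The first $i-1$ replicas of $u$ use $a$, all other replicas use the old options, and all new Max states are off. Put $\chi^*=(u,i,a)$. Obtain $\Theta^*$ from $\Sigma$ by switching $u^i$ to $a$ and turning on $h_{\chi^*}$, $h'_{\chi^*}$, $s_{\chi^*}$, and the tail. These are exactly $d$ switches.

**Lemma 4.3 (Unique target).** *The strategy $\Theta^*$ uniquely maximizes $\bar F$ within distance $d$ of $\Sigma$.*

*Proof.* *The shape of a maximizer.* The evaluation below gives the amplifiers value at least $G/2$ under $\Theta^*$, so $\bar F(\Theta^*)\ge3N_1G$. A strategy with nonpositive amplifiers scores at most $2N_1G$. A maximizer $\Theta$ therefore turns on the whole tail and a selector $s_\chi$ with $w(z_\chi)>-G/2$. Write $\chi=(v,l,o)$.

It follows that $w(h_\chi)>2R$, so $h_\chi$ and $h'_\chi$ are both on. Then $w(v^l)>R+1$, so the triple selected by $v^l$ also has both of these states on. Only four switches lie outside the tail, so that triple is $\chi$. Thus $v^l$ selects $o$, and $\Theta$ makes at most one *extra* switch beyond the tail, $s_\chi$, $h_\chi$, and $h'_\chi$.

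*Evaluation.* Omit all multiples of $\eta$ from path weights. This changes the score by less than $1/4$ and makes it a multiple of $1/2$, so it suffices to compare the resulting scores.

The only exit from $\{v^l,h_\chi,h'_\chi,e_\chi\}$ leads to $g_o$ with weight $G$. These four states have value $w(g_o)+G$, and $v^l$ drops out of the minimum in (2). Call every other replica *ordinary*.

An ordinary replica has the value of its node. For every triple other than $\chi$, the states $h,h',e$ have the value of its gate, and $z$ has that value plus $\rho-G$. Let $F_0(U)$ be the sum obtained by applying these formulas to all replicas and triples, including $v^l$ and $\chi$, and adding the node and gate values. The function $F_0$ is nondecreasing, and $F_0(U+\Delta\mathbf 1)\le F_0(U)+N_1\Delta$ for $\Delta\ge0$.

The actual value of $z_\chi$ is

$$\zeta=\begin{cases}\min\{U(v)+\Delta_v,\ Q(o),\ U(\ell(v))+\text{level of }v\},&l=1,\\ \min\{U(v),Q(o)\}+1/2,&l=2.\end{cases}$$

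Let $N_2\ge8N_1$ count the selectors, tail states, and amplifiers. Each has value at most $\zeta+G/2$, with equality if no second selector is on. Correcting $F_0$ at the five exceptional states bounds the score by $5G+N_2G/2+\Phi$, where

$$\Phi=F_0(U)+N_2\zeta-\bigl(U(v)+\rho_\chi-\zeta\bigr). \tag{3}$$

The term in parentheses is nonnegative.

For $\Theta^*$ the bound is attained and the term in parentheses vanishes. Its node values and its $\zeta$ are $(U^*,\zeta^*)=(U^-,t)$ if $i=1$, and $(U^+,t+1/2)$ if $i=2$. Hence

$$\Phi^*=F_0(U^*)+N_2\zeta^*\ge F_0(U^-)+N_2t.$$

It remains to show $\Phi<\Phi^*$ when $\Theta\ne\Theta^*$.

*Case 1: the extra switch is at $v^l$.* Then $(v,l)\ne(u,i)$, and $U=U^-$. If $l=2$ or $Q(o)\le U(v)$, then $\zeta\le U^-(v)+1/2<t$. Otherwise $l=1$ and $v\ne u$ is pending. Lemma 4.1(ii) and (iii) give $\zeta\le t<U^-(v)+\Delta_v$, so the term in parentheses in (3) is positive.

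*Case 2: both replicas of $v$ use $o$ in $\Sigma$, and the extra switch is at the other replica.* Here $\zeta\le U^-(v)+1/2<t$. If $v$ is not pending, then $U\le U^-$. If it is pending, then $U\le U^-+\Delta_v\mathbf 1$. Lemma 4.1(ii) and $\Delta_v\ge2$ also give $\zeta\le t-\Delta_v/4$. The gain of at most $N_1\Delta_v$ is smaller than the loss $N_2\Delta_v/4$.

*Case 3: all remaining strategies.* The replica $v^l$ already uses $o$ in $\Sigma$. Every node keeps an ordinary replica on its old option, except possibly $u$ when $i=2$. Induction on the level gives $U\le U^*$. If $\chi=(u,1,a)$, then $i=2$ and $\zeta\le t<\zeta^*$. Otherwise $o$ is old, so its parent is not $u$, and $\zeta\le U^-(v)+1/2<t$. ∎

**Proposition 4.4.** *Start from the initial counter strategy with all new Max states off. Every stepwise run of depth $d$ executes the two replica switches of each visit in order, and $T\ge2(2^{k+1}-2)$.*

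*Proof.* The target $\Theta^*$ is not optimal. In any triple selected by an ordinary replica, turning on $h'$ has advantage $2\eta$. By (1), the executed switch is therefore one of the $d$ differences between $\Sigma$ and $\Theta^*$.

Under $\Sigma$,

$$w(u^i)=U^-(u),\qquad w(h_{\chi^*})=w(h'_{\chi^*})=U^-(u)+\kappa_u,\qquad w(e_{\chi^*})=U^-(u)+2\eta.$$

Turning on $h_{\chi^*}$ or $h'_{\chi^*}$ thus has advantage at most $-\eta$. All selectors and tail states have value zero, and $w(z_{\chi^*})<-G/2$, so their switches also have negative advantage. Only the switch at $u^i$ can be executed. It produces the next strategy of the same form. ∎

### 4.5 Proof of Theorem 3.1(b)

Put $k=\lfloor(n-d)/28\rfloor\ge1$. Use Proposition 4.2 for $d\le3$ and Proposition 4.4 for $d\ge4$. Either game has at most $n$ decision states, $O(n)$ states, at most five actions per state, and $T\ge2^k$. Pad to exactly $n$ decision states. Lemma 2.2(c) bounds the encoding length. ∎

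## 5 The lower bound for committed lookahead

The game has three parts. A small *core* represents a time $t$. Almost all decision states are *monitors*, which hold an encoding of $t$, and reaching any later time requires switching nearly half of them. A *buffer* absorbs the switches left over in each iteration. Notation from Section 4 is not carried over.

### 5.1 Encoding the time

Random regular bipartite graphs supply constants $A\ge3$ and $\delta>0$ with the following property [14]. For every large $k$, there are $k$ parity checks on $2k$ bits, each involving at most $A$ bits, such that every nonempty set of at most $2\delta k$ bits meets some check in exactly one bit. Take $1/\delta$ to be an integer. Let $E$ be an injective linear map from $k$-bit numbers to solutions of the checks. Distinct codewords differ in more than $2\delta k$ bits.

For $0\le t<2^k$, the word $\mathbf c_t$ consists of:

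- the $k$ binary digits of $t$;
- two *fields*, $E(\lfloor t/2\rfloor)$ on a coordinate set $D_0$ and $E(\lceil t/2\rceil)$ on a coordinate set $D_1$;
- the wires of a circuit computing both fields from the digits;
- for each field, the wires of a circuit recomputing all digits from that field and the least significant digit.

The circuits have fan-in two and polynomial size. The *constraints* are the gate relations, the parity checks on both fields, and equality of the recomputed digits with the original ones. Each involves at most $A$ coordinates, and their solutions are exactly the words $\mathbf c_t$.

In the step from $t$ to $t+1$, one field is *moving* and the other is *resting*. They exchange roles in the next step. Put $D_2=D_0\cup D_1$.

A *literal* $(i,b)$ assigns the bit $b$ to coordinate $i$, and words are identified with sets of literals. A set of literals is *inconsistent* if it assigns both bits to a coordinate or violates a constraint. The *phase* $t\bmod4$ is the set of literals of the two least significant digits.

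### 5.2 The game

Fix integers $m$ and $\Lambda$, to be chosen below, and put $\bar m=m+A+1$ and $\eta=1/(2N\Lambda)$. Max states described with more than two actions are implemented as binary trees.

**Core.** For each set $\alpha$ of at most $\bar m$ literals there is a Min state $u_\alpha$. Write $z=u_\varnothing$, and give $z$ an action of weight $16\cdot2^k$ to the sink. From $u_\alpha$, Min can move to $u_\beta$ for every $\beta\subsetneq\alpha$. If $\alpha$ is inconsistent, she can move to $z$ with weight $-4$. If $|\alpha|<\bar m$, she has two further kinds of action.

1. For each coordinate $i$, she can move to a Max state that chooses between $u_{\alpha+(i,0)}$ and $u_{\alpha+(i,1)}$.
2. She can enter the *clock* of $\alpha$, a cycle with one Max state for each digit $i=0,\dots,k-1$. At digit $i$, Max selects a bit $b$ by an action of rate $32kb2^i$ that leads to a Min state. Min then either leaves for $u_{\alpha+(i,b)}$ or continues to the next digit at rate zero.

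A clock that selects the digits of $s$ has mean rate $16s$. Every other action of the game, apart from the sink loop, has rate $16N2^k$.

**Monitors.** A *test* is specified by a domain $D_f$ with $f\in\{0,1,2\}$, a tuple $I\in D_f^m$, a set $B\subseteq\{0,1\}^m$, and a layer $l\in\{1,\dots,\Lambda\}$. Let $u_{I,\beta}$ be the state of the literal set that assigns $\beta$ to $I$. Using the names of states for their values, the test compares

$$P=\max\bigl(\{z-4\}\cup\{u_{I,\beta}:\beta\in B\}\bigr)\quad\text{and}\quad H=\max_{\text{phases }\phi}\bigl(u_\phi-b_{f,\phi}+l\eta\bigr).$$

Here $b_{f,\phi}=4$ if $D_f$ rests in the steps that end in phase $\phi$, and $b_{f,\phi}=2$ otherwise.

The test has two Max states whose actions are the terms of $P$ and of $H$. Its *monitors* are Max states choosing between these two. Its *lock* is a Min state with an action to every one of its monitors. Each term $u+c$ of $P$ or $H$ also gives $u$ an action of weight $-c$ to the lock. Whenever values are finite,

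$$\max\{P,H\}\le\text{lock}\le\text{each monitor}.$$

Hence every monitor selects a larger side, and it has a free choice only if $P=H$.

**Buffer.** For each phase $\phi$ there is a group of $2\lambda$ Max states. Choice 0 leads to $z$ with weight $-2$. Choice 1 leads to a shared Max state with terms $u_\phi$ and $z-3$.

**Parameters.** Let $1/\varepsilon$ be an integer with $\mu\le1/2-\varepsilon$. Choose the constants $m$ and $\Lambda$ so that

$$\omega:=(1-\delta/4)^m+1/\Lambda\le\delta\varepsilon/128.$$

Each of $D_0$ and $D_1$ receives $M$ monitors and $D_2$ receives $M/\varepsilon$, divided equally among the tests of the domain. Let $n_0$ count the decision states that are neither monitors nor in a buffer group. This number does not depend on $M$. Set

$$M'=M+M/\varepsilon,\qquad\lambda=\delta M/16,\qquad d=M'/2+\lambda.$$

Choose $M$ polynomial in $k$ so that all these quantities are integers and $\lambda\ge16n_0$. Then $\omega M'\le\lambda/4$.

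### 5.3 Canonical strategies

Put $\pi_t(u_\alpha)=16t$ if $\alpha\subseteq\mathbf c_t$, and $\pi_t(u_\alpha)=16t-4$ otherwise. Extend $\pi_t$ as follows. A Min state of a clock takes the value of the state it can leave for. A buffer state takes the value of its selected action, and every other Max state takes its best action value. A lock takes the common value of its monitors, and the sink has value zero.

A strategy is *canonical for $t$* if all clocks select the digits of $t$ and all other Max states outside the buffer groups select actions attaining $\pi_t$. A canonical monitor selects $P$ exactly when $\mathbf c_t|_I\in B$. Thus the canonical choices for $t$ and $t+1$ agree on the resting field and differ at no more than $M'/2$ other monitors.

The sum of $\pi_t$ is $C_t+\psi_t$, where $C_t$ does not depend on the strategy and

$$\psi_t=2\cdot\#\{\text{ones in group }t\bmod4\}-\#\{\text{ones in the other groups}\}.$$

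**Lemma 5.1 (Comparison with canonical values).** *A strategy canonical for $t$ has $w\ge\pi_t$. Conversely, if a strategy has finite values and $w(u_\alpha)\le\pi_t(u_\alpha)+\Lambda\eta$ for all $\alpha$, then $\bar F\le C_t+\psi_t+1/2$.*

*Proof.* Under a canonical strategy, every available action $x\to y$ has nonnegative slack $c+\pi_t(y)-\pi_t(x)$. Along a play $x_0,x_1,\dots$, telescoping gives

$$\text{payoff}-\pi_t(x_0)\ge(1-\gamma)\sum_{i\ge0}\gamma^i\bigl(K_i-\pi_t(x_{i+1})\bigr).$$

The right side tends to the mean of $K-\pi_t$ on the cycle. This mean is zero at the sink. Any other cycle is a clock or contains an action of rate $16N2^k$, so its mean rate is at least $16t\ge\max\pi_t$.

For the converse, the Bellman equations carry the bound $w\le\pi_t+\Lambda\eta$ to the remaining states along the rules defining $\pi_t$. Summing adds at most $N\Lambda\eta=1/2$. ∎

### 5.4 Decoding a strategy

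Fix a strategy with finite values and a threshold $\theta\in(z-4,z]$. Call $\alpha$ *alive* if $u_\alpha\ge\theta$. By the Bellman equations, the empty set is alive, subsets of alive sets are alive, and no alive set is inconsistent. An alive set of size less than $\bar m$ has an alive extension to any given coordinate. Such a set *fixes* coordinate $i$ if only one of its two extensions to $i$ is alive.

**Lemma 5.2 (Decoding).** *Suppose an alive set $\alpha$ with $|\alpha|\le m$ fixes all but at most $2\delta k$ coordinates of a field. Then it fixes the whole field. Every alive extension $\alpha'$ of $\alpha$ to the least significant digit fixes all coordinates, and the fixed values form a word $\mathbf c_s$ with $16s\ge\theta$.*

*Proof.* Take a constraint and one of its coordinates $i$. Any alive extension of $\alpha$ or $\alpha'$ to $i$ extends to the whole constraint. The resulting set satisfies the constraint and agrees with all fixed values. Consequently, fixed values violate no constraint, and a constraint that determines $i$ from fixed coordinates fixes $i$.

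If the field had unfixed coordinates, some check would contain exactly one of them, which is impossible. For $\alpha'$, the circuits then fix all digits and all remaining coordinates. The fixed values form a word $\mathbf c_s$.

Every state on the selected cycle of the clock of $\alpha'$ has value at least $u_{\alpha'}\ge\theta$. Each selected digit therefore gives an alive extension of $\alpha'$, so the clock selects the digits of $s$. Min can remain on this cycle, and Lemma 2.2(a) gives $\theta\le16s$. ∎

**Lemma 5.3 (The cost of progress).** *Suppose a strategy has finite values and $z>16t+4$, where $t<2^k-1$. Compare its monitors with the canonical choices for $t$.*

*(a) On $D_2$ and on the moving field, at least a $1/2-\omega$ fraction of the monitors differ.*

*(b) Suppose less than a $\delta/8$ fraction differ on the resting field. Then the monitors of the other two domains are canonical for $t+1$, and $\bar F\le C_{t+1}+\psi_{t+1}+1/2$.*

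*Proof.* Since $\max_\phi u_\phi=z$, every test has $H\in(z-4,z)$, and so $H>16t$. For a given domain, $H$ depends only on the layer and strictly increases with it. At most a $1/\Lambda$ fraction of its tests therefore have $P=H$.

(a) Fix one of the two domains $D$ and a layer, and take $\theta=H$. For an alive $\alpha\subseteq\mathbf c_t$ of size at most $m$, call $i\in D$ a *branching coordinate* if $\alpha+(i,1-\mathbf c_t(i))$ is alive.

There are more than $2\delta k$ branching coordinates. Otherwise Lemma 5.2 would produce a word $\mathbf c_s$ with $s>t$ that differs from $\mathbf c_t$ in at most $2\delta k$ coordinates of $D$. This is impossible because $D$ contains the moving field. Since $|D|\le4k$, a random coordinate branches with probability at least $\delta/2$.

Choose $I\in D^m$ uniformly, put $\beta_0=\mathbf c_t|_I$, and let $S=\{\beta:u_{I,\beta}\ge\theta\}$. Reveal $I$ one coordinate at a time. Starting from $X_0=1$, define $X_p=0$ if the restriction of $\mathbf c_t$ to the first $p$ coordinates is not alive. Otherwise let $X_p=X_{p-1}/2$ if the $p$th coordinate branches for the preceding restriction, and $X_p=X_{p-1}$ if it does not. Then $\mathbb E X_p\le(1-\delta/4)\,\mathbb E X_{p-1}$.

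A branching at position $p$ yields an element of $S$ that first differs from $\beta_0$ at $p$. These elements are distinct, so

$$\mathbb E\bigl[2^{-|S|}\mathbf 1_{\beta_0\in S}\bigr]\le\mathbb E X_m\le(1-\delta/4)^m.$$

Now $P\ge H$ exactly when $B$ meets $S$, while the canonical choice is $P$ exactly when $\beta_0\in B$. For uniform $B$, exactly one of these events occurs with probability $1/2-2^{-|S|}\mathbf 1_{\beta_0\in S}$. Averaging over layers and discarding ties proves (a).

(b) Let $\theta$ be the value of $H$ in the top layer of the resting field. Suppose more than $2\delta k$ of its coordinates branch for $\varnothing$. With probability at least $\delta$, the first coordinate of $I$ is one of them. Then $S$ contains some $\beta\ne\beta_0$ in every layer, and with probability $1/4$ the set $B$ contains $\beta$ but not $\beta_0$. At least a $\delta/4-1/\Lambda\ge\delta/8$ fraction of the monitors would differ, contrary to assumption.

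Lemma 5.2 therefore applies to $\varnothing$. Each word $\mathbf c_s$ it produces has $s>t$ and the same resting field as $\mathbf c_t$, so $s=t+1$. All alive sets are thus subsets of $\mathbf c_{t+1}$. The same holds at the higher threshold $z$. There the extension property gives $u_\alpha=z$ for all $\alpha\subseteq\mathbf c_{t+1}$, and Lemma 5.2 gives $z\le16(t+1)$.

The maximum defining $\theta$ is attained at an alive phase, so $\theta=z-4+\Lambda\eta$. Every $\alpha\not\subseteq\mathbf c_{t+1}$ has $u_\alpha<\theta$, and Lemma 5.1 bounds the score. On the other two domains, $H=z-2+l\eta$ lies strictly between $\theta$ and $z$. This forces the canonical monitor choices for $t+1$. ∎

### 5.5 Proof of Theorem 3.2(b)

Start from a strategy canonical for $0$ with every buffer state on 1. Index the groups modulo four. The strategy $\Sigma_t$ after $t$ iterations satisfies the following invariant for $t<2^k$.

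1. At most $n_0$ monitors are not canonical for $t$, and they all belong to the field that moves next.
2. Group $t$ has at least $\lambda-3n_0$ ones. Groups $t$ and $t-1$ together have at least $2\lambda-8n_0$ ones.

It holds at $t=0$. Assume it for some $t<2^k-1$, and let $\Theta$ maximize $\bar F$ within distance $d$ of $\Sigma_t$.

*The time advances by one.* A strategy canonical for $t+1$ lies within distance $M'/2+2n_0\le d$. By Lemma 5.1, its nonsink values are at least $16(t+1)-8$. Hence $\Theta$ has finite values. Every nonsink value of $\Theta$ is at most $z$, so $z\ge16t+8$.

By Lemma 5.3(a), $\Theta$ switches at least $M'/2-\lambda/4-n_0$ monitors outside the resting field. In particular, $\Sigma_t$ is not a maximizer and is not optimal. At most $5\lambda/4+n_0<\delta M/8$ switches remain, so Lemma 5.3(b) applies.

Let $\rho$ be the part of the budget $d$ left after making the monitors canonical for $t+1$. The preceding bounds give

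$$\lambda-n_0\le\rho\le5\lambda/4+n_0\le2\lambda-8n_0.$$

*The buffer absorbs the remainder.* Let $\nu$ count the zeros in group $t+1$. Switching one of them raises $\psi_{t+1}$ by two. By the invariant, at least $\rho$ switches in the other groups raise it by one each. After reserving $n_0$ switches for the other decision states, a strategy canonical for $t+1$ can therefore raise $\psi_{t+1}$ by

$$\rho-n_0+\min\{\nu,\rho-n_0\}.$$

By Lemmas 5.1 and 5.3(b), and because $\psi_{t+1}$ is an integer, $\Theta$ raises it by at least as much.

Let $a$ be the net number of ones that $\Theta$ adds to group $t+1$. Let $b$ count its switches in the other groups, and let $e$ count its switches at resting monitors. Then

$$a\le\nu,\qquad a+b+e\le\rho,\qquad2a+b\ge\rho-n_0+\min\{\nu,\rho-n_0\}.$$

If $\nu\le\rho-n_0$, these inequalities give $a-e\ge\nu-n_0$. So $e\le n_0$, and group $t+1$ has at least $2\lambda-n_0$ ones.

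If $\nu>\rho-n_0$, they give $b+2e\le2n_0$ and $a\ge\rho-2n_0$. Again $e\le n_0$. Group $t+1$ has at least $\lambda-3n_0$ ones, and group $t$ retains at least $\lambda-5n_0$.

The resting field moves next, so the invariant holds for $t+1$ in both cases. Every run therefore has at least $2^k-1$ iterations.

*Size.* There are $2M+M/\varepsilon+8\lambda+n_0\le(3+1/\varepsilon)M$ decision states, and $d\ge(1+1/\varepsilon)M/2$. The ratio of depth to decision states is at least $1/2-\varepsilon\ge\mu$. Pad to $n=\lceil d/\mu\rceil$, so that $d=\lfloor\mu n\rfloor$. The remaining states number $O(n_0)$. For fixed $\mu$, $n$ is polynomial in $k$, so $2^k-1\ge2^{n^c}$ for some $c>0$ and all large $k$. Lemma 2.2(c) bounds the encoding length. ∎

## 6 Upper bounds from Hamming distance

Both arguments use only Lemma 2.1.

### 6.1 Proof of Theorem 3.1(a)

Let $\Sigma_t$ and $\Theta_t$, for $0\le t<T$, be the strategies and targets of a run. By (1), $d_H(\Sigma_t,\Theta_t)=d$ and $d_H(\Sigma_{t+1},\Theta_t)=d-1$. Since $\Theta_t$ admits an improving switch, the target scores strictly increase. A later target must therefore lie outside every earlier search:

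$$d_H(\Sigma_s,\Theta_t)\ge d+1\qquad(s<t).$$

Index the coordinates of $\mathbb R^{2n}$ by the actions at decision states. Let $A_t$ be spanned by the actions that $\Sigma_t$ does not use, and $B_t$ by those that $\Theta_t$ uses. Both spaces have dimension $n$, and $\dim(A_s\cap B_t)=d_H(\Sigma_s,\Theta_t)$.

Put $p=n-d$, and intersect all these spaces with a generic subspace of codimension $d$. The resulting spaces $A'_t$ and $B'_t$ have dimension $p$. They satisfy $A'_t\cap B'_t=0$, while $A'_s\cap B'_t\ne0$ for $s<t$.

A generic linear map to $\mathbb R^{2p}$ is injective on every $A'_t+B'_t$. Let $a_t,b_t\in\bigwedge^p\mathbb R^{2p}$ be the exterior products of bases of the two images. Then $a_t\wedge b_t\ne0$, and $a_s\wedge b_t=0$ for $s<t$. This triangular pattern makes $a_0,\dots,a_{T-1}$ linearly independent, so $T\le\binom{2p}{p}$. ∎

### 6.2 Proof of Theorem 3.2(a)

Let $\Sigma_0,\dots,\Sigma_T$ be a run. Scores strictly increase, and $\Sigma_{s+1}$ has the best score within distance $d$ of $\Sigma_s$. Hence $d_H(\Sigma_s,\Sigma_t)\ge d+1>n/2$ whenever $t\ge s+2$.

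Viewed as vectors in $\{-1,1\}^n$, the strategies $\Sigma_0,\Sigma_2,\dots$ have pairwise negative inner products. There are at most $n+1$ such vectors in $\mathbb R^n$, so $\lfloor T/2\rfloor\le n$. ∎

## 7 Conclusion

In binary deterministic discounted games, stepwise lookahead needs $2^{\Theta(n-d)}$ switches in the worst case to bring an optimum within reach, however ties are broken. Executing whole plans reduces the depth needed for polynomially many iterations from $n-O(\log n)$ to $n/2$, and no smaller constant fraction of $n$ suffices.

Two quantitative questions are left unresolved. The base of the exponential in Theorem 3.1 is only located between $2^{1/28}$ and $4$. In Theorem 3.2(b), the exponent $c$ given by the construction tends to zero as $\mu$ approaches $1/2$. Can committed lookahead require $2^{\Omega(n)}$ iterations for every fixed $\mu<1/2$?

## Appendix A. Proof of Lemma 2.2

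Let all weights and rates be multiples of $1/D$ with absolute value at most $L$, where $D$ and $L$ are positive integers. Expanding the geometric series at $\gamma=1$, a lasso with cycle $Z$ has payoff

$$\frac{c(Z)}{|Z|(1-\gamma)}+\xi+O\bigl((1-\gamma)N^2L\bigr).$$

Here $c(Z)$ is the cycle weight, and $\xi=O(NL)$ is a multiple of $1/(2|Z|D)$. If all cycle weights vanish, $\xi$ is the stem weight plus the mean rate.

Each $W^\sigma(x)$ is a minimum over finitely many lassos, at least one of which has $c(Z)=0$. This proves existence of the limit and (a). Passing to the limit in the Bellman equations proves (b).

Finite limit values, scores, and advantages are multiples of $1/(2N!\,D)$, and nonzero cycle weights have magnitude at least $1/D$. The choice $1-\gamma=(2N!\,DL)^{-C}$, with a sufficiently large absolute constant $C$, therefore proves (c). ∎

## Appendix B. Proof of Lemma 4.1

Order all strings of levels $0,\dots,k$ lexicographically, and regard those preceding $10$ as already visited. Read strings of equal length as binary numbers. Consecutive strings of a node then differ by two. For a string $y$ of node $v$, $\tau(y+1)-\tau(y)=\Delta_v/2$.

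The following invariant holds initially. Each node *holds* its most recently visited string $y$ and has value $\tau(y)$. If it is not a root, it selects a node that holds the parent string of $y$.

When a string $x$ of level $j<k$ is visited, both nodes of level $j+1$ hold children of $x-1$. Neither selects $u$. For every $j$, the visit thus replaces $x-2$ by $x$ at $u$, changes no other value, and preserves the invariant. Each visit has a larger integer time than all earlier strings, and the two nodes of a level hold consecutive strings. This proves (i).

Suppose $v$ holds $y$, with parent string $y'$. The other node of the preceding level holds $y'\pm1$, so the unused option has value $\tau(y\pm2)=U^-(v)\pm\Delta_v$. The plus sign means that $y+2$ is unvisited although its parent has been visited. Then either $y+2=x$, or $y+2$ is the right sibling of a prefix $y+1$ of $x$, possibly $x$ itself. In the second case $\tau(y+1)\le t<\tau(y+2)$. This proves (ii).

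The last string of level $k$ before $x$ is the predecessor of $x0\cdots0$, and its time is $t-j$. It ends in 1 unless $u=(k,1)$. This proves (iii). ∎
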